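# A short analysis of monotone perfect samplers for two-rowed contingency tables and discretized Dirichlet distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The source paper [1] analyses two perfect samplers based on monotone coupling from the past (CFTP). This paper replaces its path coupling analysis by one telescoping sum.

For $2\times n$ contingency tables with total $N$, the result of [1] is recovered in full. The output is exactly uniform, and the expected running time is $O(n^3\ln N)$ when the column sums are nonincreasing.

For the discretized Dirichlet distribution with grid size $1/\Delta$, the output is exact for all nonnegative parameters. For nonincreasing parameters the expected running time is $O(n^3\ln\Delta)$, with a constant depending on an upper bound for the parameters. The parameter-free bound asserted in [1] is false, and a counterexample with $n=3$, $\Delta=6$ is given. As in [1], each transition is charged constant time.

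## 1 Introduction

A Markov chain run for a fixed number of steps generally gives only an approximate sample. The CFTP method of Propp and Wilson [10] removes the error, and for a monotone chain it follows just two trajectories. Its analysis therefore has two parts: proving monotonicity, and bounding the time the two trajectories take to meet.

The source paper [1] treats two chains that resample a pair of adjacent coordinates. They are the chains of Kijima and Matsui [5] for two-rowed tables and of Matsui and Kijima [8] for the discretized Dirichlet distribution. Table 1.1 lists related work.

**Table 1.1.** Related samplers.

| Year | Authors | Result |
|---|---|---|
| 2000 | Dyer and Greenhill [4] | approximate sampling of $2\times n$ tables |
| 2003 | Matsui, Motoki and Kamatani [9] | approximate discretized Dirichlet sampling |
| 2003 | Kijima and Matsui [5, 8] | the two perfect samplers studied here |
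| 2005 | Kijima and Matsui [6] | extension to log-concave product weights |
| 2016 | DeSalvo and Zhao [3] | exact sampling of $2\times n$ tables by rejection |
| 2026 | OpenAI [12] (preprint) | exact sampling of general tables in expected polynomial time |

The last two works concern different algorithms.

In [1], monotonicity is reduced to the covering pairs of a partial order and checked case by case. The running time is bounded by path coupling on an auxiliary weighted graph, with a second case analysis and an appeal to submultiplicativity. Both steps are carried out separately for each chain.

The proof below needs none of these devices. It records how much the lower trajectory exceeds the upper one in each coordinate. One summation shows that a weighted total of these excesses contracts. For tables, all the hypotheses are then read off from the single formula (3.1). For the Dirichlet chain, one step of a Pólya urn replaces the long calculation behind monotonicity.

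Several ingredients come from earlier work.

- The cumulative-sum order, the alternating inequalities (Condition 2.1), the leftward drift and the quadratic weights are from [1, 5, 8]. That log-concavity implies the alternating inequalities is in [6].
- Contracting a weighted gap between the extreme trajectories is Wilson's method [11]. He weights cumulative sums, and uses that the expected new height is the average of its neighbours. That identity fails for unequal column sums.
- Following the positive part of a difference is standard for conservative particle systems [7]. The preservation of both the cumulative and the coordinatewise order appears in [2] for the continuous simplex.

**One assertion of [1] needs correction.** Its Theorem 4.5 is derived with a constant independent of the Dirichlet parameters. Proposition 4.5 below shows that no such constant exists. Theorem 4.3 proves the bound for every bounded range of parameters.

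Section 2 contains the common argument, Section 3 treats tables, and Section 4 treats the Dirichlet distribution. The only result quoted without proof is the CFTP theorem.

## 2 Convergence of the Markov chains

### 2.1 Coupling From The Past

Let $n\ge2$ and $M\ge1$. Both problems have a nonempty state space of the form

$$\Omega=\{X\in\mathbb Z^n:\ \delta\le X_i\le s_i,\ \ X_1+\dots+X_n=M\},$$

where $\delta\in\{0,1\}$ and $\delta<s_i\le\infty$. The target distribution is $\pi(X)\propto\prod_i f_i(X_i)$, with positive weights $f_i$.

The update function $\phi(X,\lambda)$ uses a uniform number $\lambda\in[1,n)$. Put $j=\lfloor\lambda\rfloor$, $\xi=\lambda-j$ and $b=X_j+X_{j+1}$. The pair $(X_j,X_{j+1})$ is replaced by

$$\bigl(q_j(b,\xi),\ b-q_j(b,\xi)\bigr).$$

Here $q_j(b,\xi)$ takes each admissible value $k$ with probability proportional to $f_j(k)f_{j+1}(b-k)$. The pair is thus resampled from its conditional law, so $\pi$ is stationary.

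Let $c_X(i)=X_1+\dots+X_i$, and write $X\succeq Y$ if $c_X(i)\ge c_Y(i)$ for all $i$. Filling the coordinates greedily from the left maximizes every $c_X(i)$, and gives the greatest state $X_{\rm U}$. Filling from the right gives the least state $X_{\rm L}$.

**Algorithm 1.** Let $\lambda[-1],\lambda[-2],\dots$ be independent and uniform on $[1,n)$. Each is generated when first needed and then kept.

- **Step 1.** Set $t=1$.
- **Step 2.** Apply the updates $\lambda[-t],\dots,\lambda[-1]$, in this order, to both $X_{\rm U}$ and $X_{\rm L}$.
- **Step 3.** If the two results agree, output their common value. Otherwise double $t$ and return to Step 2.

**Theorem 2.1** (Propp and Wilson [10]). *Suppose that $\phi$ has stationary distribution $\pi$ and preserves $\succeq$. Suppose also that, for some $t$, a run of $t$ updates merges $X_{\rm U}$ and $X_{\rm L}$ with positive probability. Then Algorithm 1 stops with probability one, and its output has law $\pi$.*

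### 2.2 Monotonicity

**Condition 2.1.** For all $j$ and $\xi$, both $q_j(b,\xi)$ and $b-q_j(b,\xi)$ are nondecreasing in $b$.

**Lemma 2.2.** *Under Condition 2.1, $\phi$ preserves $\succeq$, and Algorithm 1 stops with probability one with output of law $\pi$.*

**Proof.** Let $X\succeq Y$ have pair sums $b_X,b_Y$ at $j$. An update at $j$ changes only the $j$th cumulative sum, whose new value is

$$c(j-1)+q_j(b,\xi)\;=\;c(j+1)-\bigl(b-q_j(b,\xi)\bigr).$$

If $b_X\ge b_Y$, the left side shows that the order is kept. If $b_X\le b_Y$, the right side shows it.

Starting from $X_{\rm U}$, move single units one place to the right for as long as possible. At the end, any coordinate above $\delta$ is followed only by full coordinates, so the state is $X_{\rm L}$. This run has positive probability. By monotonicity the same updates send every state to $X_{\rm L}$, so Theorem 2.1 applies. ∎

### 2.3 Coalescence time

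The coalescence time $T_*$ is the least integer $t\ge1$ for which the two results in Step 2 agree. By monotonicity, all starting states then give the same result, and this remains so for every larger $t$. Define

$$p_j(b)=\mathrm E\,q_j(b,\xi)-\mathrm E\,q_j(b-1,\xi)\qquad(2\delta<b\le s_j+s_{j+1}).$$

Under Condition 2.1, this is the probability that one extra unit in the pair goes to the left coordinate.

**Condition 2.2.** There are $a_1,\dots,a_n\in[1,A]$ such that $p_j(b)\ge a_{j+1}/(a_j+a_{j+1})$ for all $j$ and $b$.

For tables every $a_i$ will be $1$, and the condition reads $p_j(b)\ge1/2$.

**Lemma 2.3.** *Under Conditions 2.1 and 2.2,*

$$\mathrm E[T_*]\le An^3\bigl(2+\ln(An^2M)\bigr).$$

*If each random number and each update costs constant time, Algorithm 1 has expected running time $O(An^3\ln(AnM))$.*

**Proof.** For $X\succeq Y$ put

$$z_i=\max\{Y_i-X_i,0\},\qquad V=\sum_{i=1}^n w_iz_i,$$

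where $w_1=0$ and $w_{j+1}-w_j=(n-j)(a_j+a_{j+1})$. The order gives $z_1=0$, and $1\le w_i\le An^2$ for $i\ge2$. Both states have total $M$, so $V\le An^2M$, and $V\ge1$ unless $X=Y$.

Update both states at $j$, and mark the new values by primes. Let

$$d=\max\{b_Y-b_X,0\}\le z_j+z_{j+1}.$$

If $b_Y\le b_X$, Condition 2.1 gives $z'_j=z'_{j+1}=0$. Otherwise it gives $z'_j=q_j(b_Y,\xi)-q_j(b_X,\xi)$ and $z'_{j+1}=d-z'_j$. Summing Condition 2.2 over $b_X<b\le b_Y$, we have in both cases

$$z'_j+z'_{j+1}=d,\qquad \mathrm E\,z'_{j+1}\le\frac{a_j}{a_j+a_{j+1}}\,(z_j+z_{j+1}).$$

Therefore

$$\begin{aligned}\mathrm E[V'-V\mid j]&=w_j(d-z_j-z_{j+1})+(w_{j+1}-w_j)(\mathrm E\,z'_{j+1}-z_{j+1})\\&\le(n-j)(a_jz_j-a_{j+1}z_{j+1}).\end{aligned}$$

Average over $j=1,\dots,n-1$. The sum telescopes, and $z_1=0$ gives

$$\mathrm E[V'-V]\le-\frac1{n-1}\sum_{i=2}^n a_iz_i\le-\frac{V}{An^3}.$$

Iterate this along the $t$ updates of Step 2, which preserve the order. Markov's inequality yields

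$$\Pr(T_*>t)\le An^2M\Bigl(1-\frac1{An^3}\Bigr)^t .$$

In $\mathrm E[T_*]=\sum_{t\ge0}\Pr(T_*>t)$, bound the first $\lceil An^3\ln(An^2M)\rceil$ terms by $1$. The remaining terms add up to at most $An^3$, which proves the first claim.

The algorithm has $1+\lceil\log_2T_*\rceil$ rounds. It makes fewer than $8T_*$ updates in all, and spends $O(n)$ further time per round. Jensen's inequality for the logarithm gives the second claim. ∎

## 3 Perfect sampling of two-rowed contingency tables

### 3.1 Sampling algorithm

Fix positive integer row sums $r_1,r_2$ and column sums $s_1,\dots,s_n$ with common total $N$. A nonnegative integer table with these margins is determined by its first row. The tables thus form the space $\Omega$ with $\delta=0$ and $M=r_1$, and we take $f_i\equiv1$.

When a pair has sum $b$, its left entry ranges from $\mathrm{lo}(b)=\max\{0,b-s_{j+1}\}$ to $\mathrm{hi}(b)=\min\{b,s_j\}$. The update of [1] is

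$$\begin{aligned}q_j(b,\xi)&=\mathrm{hi}(b)-\bigl\lfloor\xi\,(\mathrm{hi}(b)-\mathrm{lo}(b)+1)\bigr\rfloor\\&=\bigl\lceil(1-\xi)\,\mathrm{hi}(b)+\xi\,(\mathrm{lo}(b)-1)\bigr\rceil .\end{aligned}\tag{3.1}$$

With this update, Algorithm 1 is Algorithm 2 of [1].

**Theorem 3.1** ([1, Theorem 3.1]). *The sampler stops with probability one and returns an exactly uniform table.*

### 3.2 Monotonicity of the Markov chain

**Proof of Theorem 3.1.** When $b$ increases by one, each of $\mathrm{hi}(b)$ and $\mathrm{lo}(b)$ increases by $0$ or $1$. The argument of the ceiling in (3.1) then increases by an amount in $[0,1]$, so $q_j$ increases by $0$ or $1$. This is Condition 2.1, and Lemma 2.2 applies. ∎

### 3.3 Running time of the algorithm

**Condition 3.1.** $s_1\ge s_2\ge\dots\ge s_n$.

**Theorem 3.2** ([1, Theorem 3.6]). *Under Condition 3.1, with constant-time transitions, the expected running time is $O(n^3\ln N)$.*

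**Proof.** The mean of $q_j(b,\xi)$ is $(\mathrm{hi}(b)+\mathrm{lo}(b))/2$. In passing from $b-1$ to $b$, the value $\mathrm{hi}$ increases if $b\le s_j$. Otherwise $b>s_j\ge s_{j+1}$, and $\mathrm{lo}$ increases. Hence $p_j(b)\ge1/2$. Apply Lemma 2.3 with $A=1$, noting that $n,M\le N$. ∎

Sorting the columns to meet Condition 3.1 takes $O(n\ln n)$ time.

## 4 Perfect sampling of the discretized Dirichlet distribution

### 4.1 Sampling algorithm

Fix real parameters $u_1,\dots,u_n\ge0$ and an integer $\Delta\ge n$. The discretized Dirichlet distribution is the case $\delta=1$, $s_i=\infty$, $M=\Delta$, $f_i(k)=k^{u_i-1}$.

For the pair at $j$, write $u=u_j$ and $v=u_{j+1}$. Given the sum $b$, the left entry has law

$$\mu_b(k)=k^{u-1}(b-k)^{v-1}/Z_b\qquad(1\le k\le b-1),$$

where $Z_b$ is the normalizing constant. Let $F_b$ be its distribution function and $m_b$ its mean. Define $q_j(b,\xi)$ as the integer $k$ with $F_b(k-1)\le\xi<F_b(k)$. With this update, Algorithm 1 is Algorithm 3 of [1].

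**Theorem 4.1** ([1, Theorem 4.1]). *For all nonnegative parameters, the sampler stops with probability one, and its output has exactly the discretized Dirichlet law.*

### 4.2 Monotonicity of the Markov chain

Let $b\ge3$. Expectations here and in Lemma 4.4 refer to $K\sim\mu_b$ and $L=b-K$. Put

$$R=\rho_u(K)+\rho_v(L),\qquad \rho_u(k)=k(1-1/k)^u\ \ (k\ge2),\qquad\rho_u(1)=0.$$

Draw a pair with sum $b-1$ from $\mu_{b-1}$. As in Pólya's urn, add one unit to an entry chosen with probability proportional to its size. The result is $(k,l)$, where $k+l=b$, with probability

$$\frac{k^{u-1}l^{v-1}\bigl(\rho_u(k)+\rho_v(l)\bigr)}{(b-1)Z_{b-1}} .$$

These probabilities sum to one, and the urn step multiplies the mean of the left entry by $b/(b-1)$. Hence

$$\mathrm E[R]=(b-1)\frac{Z_{b-1}}{Z_b},\qquad\frac{\mathrm E[KR]}{\mathrm E[R]}=\frac b{b-1}\,m_{b-1}.\tag{4.1}$$

**Lemma 4.2.** *For $u,v\ge0$, $b\ge3$ and every $k$, we have $F_b(k)\le F_{b-1}(k)\le F_b(k+1)$.*

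**Proof.** The second inequality is the first one applied to the right entry, with $u$ and $v$ exchanged. For the first, it suffices to show that $\mu_{b-1}(k)-\mu_b(k)$ is nonnegative up to some point and nonpositive afterwards, since its total is zero.

The difference is negative at $k=b-1$. For the other values of $k$, put $l=b-k\in[2,b-1]$. Then

$$\frac{\mu_{b-1}(k)}{\mu_b(k)}=\frac{Z_b}{Z_{b-1}}\Bigl(1-\frac1l\Bigr)^{v-1}.$$

If $v\ge1$, this ratio is nonincreasing in $k$, as required. If $v<1$, Bernoulli's inequality gives $\rho_v(L)\le L-v$, so $R\le b-v$. By (4.1),

$$\frac{Z_{b-1}}{Z_b}\le1+\frac{1-v}{b-1}\le1+\frac{1-v}{l}\le\Bigl(1-\frac1l\Bigr)^{v-1}.$$

So the ratio is at least $1$ for every $k\le b-2$. ∎

**Proof of Theorem 4.1.** Lemma 4.2 gives $q_j(b-1,\xi)\le q_j(b,\xi)\le q_j(b-1,\xi)+1$. This is Condition 2.1, and Lemma 2.2 applies. ∎

### 4.3 Running time of the algorithm

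**Condition 4.1.** $u_1\ge u_2\ge\dots\ge u_n$.

**Theorem 4.3** (corrected form of [1, Theorem 4.5]). *Assume Condition 4.1, $u_1\le\bar u$, and constant-time transitions. The expected running time is $O(n^3\ln\Delta)$, with a constant depending only on $\bar u$. If all the parameters are equal, the constant is absolute.*

Lemma 4.7 of [1] is equivalent to the assertion that $m_b-m_{b-1}\ge1/2$ whenever $u\ge v$. This fails for $(u,v)=(7,6)$. There $\mu_3\propto(1,2)$ and $\mu_4\propto(243,2048,729)$, so

$$m_4-m_3=\frac13+\frac{486}{3020}<\frac12 .$$

The following weaker inequality is enough.

**Lemma 4.4.** *There is $C=C(\bar u)>0$ such that, for $0\le v\le u\le\bar u$ and $b\ge3$,*

$$p:=m_b-m_{b-1}\ge\frac1{1+e^{C(u-v)}}.$$

**Proof.** All constants in this proof depend only on $\bar u$. Put

$$\varepsilon=R-(b-u-v),\qquad J=\mathrm{Cov}(K/b,R)=\mathrm E\Bigl[\frac{K-m_b}{b}\,\varepsilon\Bigr].$$

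The second identity in (4.1) becomes

$$p=\frac{m_b}b-\frac{b-1}{\mathrm E[R]}\,J .$$

Since $u\ge v$, we have $\mu_b(k)\ge\mu_b(b-k)$ for $k\ge b/2$, and so $m_b\ge b/2$. The larger of $K,L$ is at least $\max\{2,b/2\}$, so $R\ge2^{-\bar u}b/2$. Hence

$$p\ge\tfrac12-O(|J|).\tag{4.2}$$

Let $H=\min\{K,L\}$. Taylor's formula gives $\rho_u(k)=k-u+O(1/k)$, so $\varepsilon=O(1/H)$. For $1\le h\le b/2$, the probability that $H=h$ lies between $\mu_b(b-h)$ and $2\mu_b(b-h)$. Since $b/2\le b-h\le b$, this probability is proportional to $h^{v-1}$ up to bounded factors. Moreover,

$$\frac{\sum_{h\le b/2}h^{v-2}}{\sum_{h\le b/2}h^{v-1}}\le\frac{\sum_{h\le b/2}h^{-2}}{\sum_{h\le b/2}h^{-1}}=O\Bigl(\frac1{\ln b}\Bigr),$$

because reweighting by the nondecreasing factor $h^v$ cannot increase the mean of $1/h$. Therefore

$$|J|\le\mathrm E|\varepsilon|=O(1/\ln b).$$

Next, $J=0$ when $u=v$, by the symmetry between $K$ and $L$. Differentiating in $u$ gives

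$$|\partial_u\mu_b(k)|=\mu_b(k)\,|\ln k-\mathrm E\ln K|\le\mu_b(k)\ln b,$$

and hence $|\partial_um_b|\le b\ln b$. Also $\partial_u\varepsilon=O(1)$, since $k\,|\ln(1-1/k)|\le2$ for $k\ge2$. Thus, throughout $v\le u\le\bar u$,

$$|\partial_uJ|\le2\ln b\cdot\mathrm E|\varepsilon|+\mathrm E|\partial_u\varepsilon|=O(1).$$

So $|J|=O(\gamma)$, where $\gamma=u-v$. By (4.2), there is a constant $C_1>0$ with

$$p\ge\tfrac12-C_1\min\{\gamma,\ 1/\ln b\}.$$

This gives $p\ge1/4$ when $\ln b\ge4C_1$. For the finitely many smaller $b$, use $p\ge\mu_b(b-1)\ge b^{-2\bar u-2}$, which holds because $q_j(b,\xi)=b-1$ forces the extra unit to go left. Hence $p\ge c$ for all $b$, with a constant $c\in(0,1)$.

If $C_1\gamma\le1/4$, then $(1-p)/p\le1+8C_1\gamma\le e^{8C_1\gamma}$. Otherwise $(1-p)/p\le1/c\le(1/c)^{4C_1\gamma}$. In both cases $(1-p)/p\le e^{C\gamma}$ for a suitable $C$. ∎

**Proof of Theorem 4.3.** By Lemma 4.4, Condition 2.2 holds with $a_i=e^{C(u_i-u_n)}$ and $A=a_1\le e^{C\bar u}$. For equal parameters, $A=1$. Apply Lemma 2.3 with $n\le M=\Delta$. ∎

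The dependence on the parameters cannot be removed.

**Proposition 4.5.** *Let $n=3$, $\Delta=6$ and $(u_1,u_2,u_3)=(5\theta+1,\,4\theta+1,\,3\theta+1)$ with $\theta>0$. Then Condition 4.1 holds, but the expected number of updates is at least $\frac16(3/2)^\theta$.*

**Proof.** A split $(k,l)$ has weight $(k^5l^4)^\theta$ at $j=1$ and $(k^4l^3)^\theta$ at $j=2$. The table lists the bases of these powers for two states, with the current split in bold.

| State | $j=1$ | $j=2$ |
|---|---|---|
| $(3,2,1)$ | 256, 2592, **3888**, 1024 | 8, **16** |
| $(2,2,2)$ | 81, **512**, 243 | 27, **128**, 81 |

In each cell there are at most three other bases, each at most $2/3$ of the bold one. So a single update moves at least one of the two states with probability at most $6(2/3)^\theta$.

If each of $\lambda[-t],\dots,\lambda[-1]$ fixes both states, the composite update is not constant, and so $T_*>t$. Thus $T_*$ is at least a geometric random variable with mean at least $\frac16(3/2)^\theta$. The algorithm makes at least $T_*$ updates. ∎

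## 5 Conclusion

Both samplers are governed by what happens to one extra unit in an updated pair. If it is added to one of the two entries without disturbing the other, the chain is monotone. If it also goes left at least half of the time, the weighted excess $V$ contracts at rate at least $n^{-3}$.

For two-rowed tables with sorted columns, both facts follow at once from (3.1). For the Dirichlet chain the first always holds, but the second can fail. The failure costs only a constant factor for sorted parameters in a bounded range, and it can cost an exponential factor as the parameters grow. The constant in Theorem 4.3 has not been optimized.

## References

[1] The source paper: a Japanese-language thesis on perfect sampling of two-rowed contingency tables (Chapter 3) and of the discretized Dirichlet distribution (Chapter 4). All theorem numbers quoted from [1], and the correction, refer to this text.

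[2] P. Caputo, C. Labbé and H. Lacoin, Mixing time of the adjacent walk on the simplex, *Ann. Probab.* 48 (2020), 2449–2493.

[3] S. DeSalvo and J. Y. Zhao, Random sampling of contingency tables via probabilistic divide-and-conquer, arXiv:1507.00070 (2016 version); *Comput. Statist.* 35 (2020), 837–869.

[4] M. Dyer and C. Greenhill, Polynomial-time counting and sampling of two-rowed contingency tables, *Theoret. Comput. Sci.* 246 (2000), 265–278.

[5] S. Kijima and T. Matsui, Polynomial time perfect sampling algorithm for two-rowed contingency tables, METR 2003-15, University of Tokyo; *Random Structures Algorithms* 29 (2006), 243–256.

[6] S. Kijima and T. Matsui, Rapidly mixing chain and perfect sampler for logarithmic separable concave distributions on simplex, *DMTCS Proc.* AD (2005), 371–382.

[7] T. M. Liggett, *Interacting Particle Systems*, Springer, 1985, Chapter VIII.

[8] T. Matsui and S. Kijima, Polynomial time perfect sampler for discretized Dirichlet distribution, METR 2003-17, University of Tokyo; in *The Grammar of Technology Development* (2008), 179–199.

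[9] T. Matsui, M. Motoki and N. Kamatani, Polynomial time approximate sampler for discretized Dirichlet distribution, METR 2003-10, University of Tokyo.

[10] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms* 9 (1996), 223–252.

[11] D. B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, *Ann. Appl. Probab.* 14 (2004), 274–325.

[12] OpenAI, Exact uniform sampling of contingency tables with arbitrary margins, preprint, September 2026, github.com/openai/math.
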